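# A Root Law for the Singular Values of Structured Matrices with Normal Operator Matrices

Claude

*Autonomous unpublished manuscript*

**Summary:** We determine, up to polynomial factors, both the largest possible and the typical singular values of matrices of displacement rank $r$. The operator matrices are assumed normal, of norm at most 1, with separated eigenvalues. Let $C$ be the Cauchy matrix of these eigenvalues. The $k$-th singular value of every normalized matrix of the class is at most $\sigma_k(C)^{1/r}$, and a small random perturbation of any bounded displacement generator attains this value for all $k$ with high probability. The factors lost are polynomial in the size and in the reciprocals of the separation, the noise level, and the failure probability. In particular, Toeplitz-like, Hankel-like, and block Toeplitz matrices have polynomial smoothed condition numbers under noise that preserves their structure. Under the same kind of assumptions we obtain matching bounds for random square block Krylov matrices, a bound on the structured distance to singularity, and homotopic trajectories that preserve displacement rank and polynomial conditioning.

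**Key Words:** structured matrices, displacement rank, singular values, smoothed analysis, block Toeplitz matrices, block Krylov matrices, homotopic algorithms

**2020 AMS Math. Subject Classification: 15A12, 15A18, 15B05, 65F35**

# 1 Introduction

## 1.1 Conditioning of structured matrices

An $n\times n$ matrix $M$ has *displacement rank* at most $r$ for the *operator matrices* $A$ and $B$ if

$$AM-MB=GH^T \tag{1.1}$$

for a pair $(G,H)$ of $n\times r$ matrices, called a *generator* of length $r$. Shifts and diagonal matrices $A,B$ give the classes of Toeplitz, Hankel, Vandermonde, and Cauchy types.

Pan, Kunin, Rosholt, and Cebecioğlu [PKRC02] invert such matrices by Newton's iteration and homotopy, compressing the generators along the way. Singular values govern their whole analysis. The number of steps depends on the condition number $\kappa(M)$, and the compression of a numerical generalized inverse depends on the numerical rank. Their work leads to two questions.

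a) What are the singular values of a typical structured matrix? In their tests, random Toeplitz matrices were usually well conditioned [PKRC02, Section 12]. Other classes contain no well conditioned matrix at all. How much ill conditioning does the structure force, and does the rest disappear under a small perturbation within the class?

b) Can a homotopy stay inside the class and away from singular matrices? The basic trajectories of [PKRC02] leave the Cauchy and Vandermonde classes, and the remedy in its Sections 9 and 10 requires Hermitian or symmetrized input.

## 1.2 The root law

Write $\sigma_1\ge\sigma_2\ge\cdots$ for singular values. Throughout, $n\ge2$, $1\le r\le n$, and $c$ denotes a positive absolute constant that may change between occurrences.

**Theorem 1.1.** *Let $A$ and $B$ be normal matrices of norm at most 1. Let their eigenvalues $s_1,\dots,s_n,t_1,\dots,t_n$ be at mutual distances at least $\gamma$, $0<\gamma\le1$. Write $C=(1/(s_i-t_j))_{i,j=1}^n$.*

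*a) Every matrix $M$ of displacement rank at most $r$ satisfies*

$$\sigma_k(M)\le (n/\gamma)^c\,\|M\|\,\sigma_k(C)^{1/r},\qquad k=1,\dots,n.$$

*b) Take any two $n\times r$ matrices of norm at most 1. Obtain $G,H$ by adding independent noise to their entries, uniform in $[-\delta,\delta]$ or in the complex disc of radius $\delta\le1$. For $0<\varepsilon<1$, with probability at least $1-\varepsilon$ the solution of (1.1) satisfies*

$$\sigma_k(M)\ge(\gamma\delta\varepsilon/n)^c\,\sigma_k(C)^{1/r},\qquad k=1,\dots,n.$$

Thus a slightly perturbed structured matrix is as well conditioned as any member of its class, up to a polynomial factor. The factor stays polynomial even where the singular values are exponentially small. Theorem 2.1 is a more general form, which allows multiple eigenvalues and discrete noise with small atoms. We derive the following consequences.

- Toeplitz-like, Hankel-like, and block Toeplitz matrices have polynomial smoothed condition numbers under structured noise, for every displacement rank and block size.
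- For a normal matrix, the smallest singular value of a random square block Krylov matrix of block size $r$ is determined up to a polynomial factor. Only groups of $r+1$ eigenvalues need to be separated.
- Under the assumptions of Theorem 2.1, a matrix that is much worse conditioned than its class requires is close to a singular complex matrix of the same class.
- Under the same assumptions, any two nonsingular members of a class are joined by a complex trajectory in the class with only a polynomial loss in conditioning.
- Complex Gaussian block Toeplitz noise gives every block Toeplitz matrix inverse polynomial eigenvalue gaps and a polynomially conditioned eigenbasis, with high probability.

The proof uses an $r\times r$ transfer matrix whose determinant does not depend on the generator. This gives part a). For part b), the $r$ singular values of the transfer matrix must be shown to be comparable. Our main step bounds their ratio by the first two derivatives of $\log\det M$ with respect to the generator. At a random point such derivatives are polynomially bounded, however small the determinant is.

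## 1.3 Related works

For normal operator matrices, Beckermann and Townsend [BT17] prove that $\sigma_{1+rk}(M)\le \mathcal Z_k\|M\|$, where $\mathcal Z_k$ is the Zolotarev number of the two spectra. See [BKW25] for recent applications, and [MX97], [P16] for the ill conditioning of pole placement and of Vandermonde and Cauchy matrices. The bound of [BT17] has no polynomial factor. Apart from that factor, Theorem 1.1a) implies it, because $\sigma_{1+rk}(C)\le\mathcal Z_{rk}\|C\|\le \mathcal Z_k^r\|C\|$. Our bound can be exponentially smaller (Example 3.1), and part b) shows that it is sharp for every class covered.

Smoothed analysis of general matrices under dense Gaussian noise is due to [SST06]. Random circulant and Toeplitz matrices are studied in [PSZ15]. Rump [R03] proved that the structured distance to singularity of a real Toeplitz or Hankel matrix equals its smallest singular value. With the volume estimates of [BCL08], this yields polynomial bounds under continuous noise for scalar Toeplitz matrices, so we claim no novelty for that case. We know of no earlier such bound for general displacement rank or block size.

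Lower bounds for random block Krylov matrices with $m$ blocks appear in [PV21], [N22], and [CEMMR25]. They concern symmetric matrices and raise the smallest eigenvalue gap to a power at least proportional to $m$. The first two papers allow sparse starting blocks, which we do not. Regularization of eigenvalues and eigenvectors by unstructured perturbations is treated in [BGKS23], [SSZ24], and [C26].

Several of our tools are known. The transfer matrix and Lemma 3.1 belong to the theory of operator identities and rational interpolation [S86], [BGR90], and they underlie fast elimination [GKO95]. Lemma 3.2 is the maximal volume argument of [GTZ97]. Differentiating a determinant along deformations of a matrix function is familiar from the theory of tau functions [JMU81]. The use of Koebe's theorem in Section 8 is as in [C26, Lemma 2.1].

## 1.4 Organization of the paper

Section 2 states the general theorem. Section 3 proves its upper bound, and Sections 4 and 5 prove its lower bound. Section 6 treats specific classes. Section 7 covers distance to singularity and homotopy, and Section 8 covers eigenvalues. Section 9 lists open problems.

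# 2 Definitions and the General Theorem

We write $\|\cdot\|$ and $\|\cdot\|_F$ for the spectral and Frobenius norms. Generators form a Euclidean space with the norm $|(G,H)|=(\|G\|_F^2+\|H\|_F^2)^{1/2}$. The matrix $Z_f$ has ones on its first subdiagonal, $f$ in its upper right corner, and zeros elsewhere. The coordinate vectors are $\mathbf e_0,\mathbf e_1,\dots$.

Unless stated otherwise, $A$ and $B$ are normal and have norm at most 1. We call their eigenvalues $s_i$ and $t_j$ *knots*.

**Definition 2.1.** The knots are *$(\gamma,r)$-separated*, $0<\gamma\le1$, if

a) $|s_i-t_j|\ge\gamma$ for all $i,j$, and

b) any $r+1$ of the $s_i$, counted with multiplicity, form a set of diameter at least $\gamma$, and the same holds for the $t_j$.

Let $A=U_A\operatorname{diag}(s_i)U_A^*$ and $B=U_B\operatorname{diag}(t_j)U_B^*$ with $U_A,U_B$ unitary. Replacing $M,G,H$ by $U_A^*MU_B$, $U_A^*G$, $U_B^TH$ preserves singular values and norms. In these *diagonal coordinates*, (1.1) has the unique solution

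$$M(G,H)=\left(\frac{\mathbf g_i^T\mathbf h_j}{s_i-t_j}\right)_{i,j=1}^n,\qquad \|M(G,H)\|\le\frac{\sqrt r}{\gamma}\|G\|\,\|H\|, \tag{2.1}$$

where $\mathbf g_i^T$ and $\mathbf h_j^T$ are the rows of $G$ and $H$.

Write $d=\gamma/(4r)$. Let $\mathcal D$ be the set of points $z$ with $|z|\le2$ at distance at least $d$ from all knots. For index sets $\mathcal I,\mathcal J$ of equal size, define

$$\rho_{\mathcal{IJ}}(z)=\frac{\prod_{j\in\mathcal J}(z-t_j)}{\prod_{i\in\mathcal I}(z-s_i)},\qquad
\zeta_{\mathcal{IJ}}=\frac{\min_{\mathcal D}|\rho_{\mathcal{IJ}}|}{\max_{\mathcal D}|\rho_{\mathcal{IJ}}|},\qquad
\zeta_k=\max_{|\mathcal I|=|\mathcal J|=k}\zeta_{\mathcal{IJ}}. \tag{2.2}$$

These numbers do not depend on the generator.

**Definition 2.2.** A complex random variable $x$ is *$(\delta,q)$-spread*, $0<\delta\le1$, if $\Pr(|x-z|\le\delta)\le q$ for all $z\in\mathbb C$.

The variable may be real or discrete, and adding a constant preserves the property.

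**Theorem 2.1.** *Let $A$ and $B$ be normal, of norm at most 1, with $(\gamma,r)$-separated knots. Let $M=M(G,H)$ for a generator of length $r$, and write $\tau=\max(1,\|G\|,\|H\|)$.*

*a) For every generator and every $k$,*

$$\sigma_k(M)\le80\,n^2r^2\gamma^{-2}\,\|G\|\,\|H\|\;\zeta_k^{1/r}. \tag{2.3}$$

*b) Let the entries of $G$ and $H$, in the original coordinates, be independent and $(\delta,q)$-spread. With probability at least $1-48n^4r^2q$, for all $k$,*

$$\sigma_k(M)\ge\frac{\gamma^2\delta^6}{2^{24}\,r^2n^{13}\tau^4}\;\zeta_k^{1/r}. \tag{2.4}$$

For the generator obtained from the SVD of $AM-MB$ we have $\|G\|\,\|H\|\le2\|M\|$. Hence (2.3) also bounds $\sigma_k(M)/\|M\|$.

**Remark 2.1.** *Condition b) of Definition 2.1 is automatic when the class has a well conditioned member.* Suppose that a) holds with the constant $\gamma_0$, and that some $r+1$ of the $s_i$ have diameter $\gamma_1$. Let $s$ be one of them. In diagonal coordinates, choose a unit vector $\mathbf y$ supported on their indices with $\mathbf y^TG=0$. Then $\mathbf y^TM(sI-B)=\mathbf y^T(sI-A)M$, so $\gamma_1\ge\gamma_0/\kappa(M)$. The same argument applies to the $t_j$.

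# 3 The Transfer Matrix and the Upper Bound

We work in diagonal coordinates. Every submatrix $M_{\mathcal{IJ}}$ satisfies (1.1) with the corresponding knots and generator rows. In Lemma 3.1 and Section 4.1, the letters $M,A,B,G,H,\rho$ refer to a fixed nonsingular square submatrix. Write

$$X=M^{-1},\qquad R_A(z)=(zI-A)^{-1},\qquad R_B(w)=(wI-B)^{-1},$$

and let $\chi_A,\chi_B$ be the characteristic polynomials. Define the $r\times r$ matrices

$$\Theta(z)=I+H^TXR_A(z)G,\qquad \Phi(w,z)=I+(w-z)H^TR_B(w)XR_A(z)G. \tag{3.1}$$

We call $\Theta$ the *transfer matrix*.

**Lemma 3.1.** *Wherever $\Phi$ is defined,*

$$\det\Phi(w,z)=\frac{\chi_A(w)\chi_B(z)}{\chi_A(z)\chi_B(w)}. \tag{3.2}$$

*For $w,z\in\mathcal D$ this equals $\rho(z)/\rho(w)$, and*

$$\Theta(w)^{-1}=I-H^TR_B(w)XG,\qquad\Phi(w,z)=\Theta(w)^{-1}\Theta(z). \tag{3.3}$$

**Proof.** Equation (1.1) gives

$$(zI-A)M(wI-B)+(w-z)GH^T=(wI-A)M(zI-B).$$

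Take determinants and use $\det(I+PQ)=\det(I+QP)$ to obtain (3.2). Since $XGH^TX=XA-BX$, the product $(I-H^TR_B(w)XG)\Theta(z)$ equals

$$I+H^TR_B(w)\big[(wI-B)X-X(zI-A)-XA+BX\big]R_A(z)G=\Phi(w,z).$$

Setting $w=z$ identifies the first factor as the inverse of $\Theta$. □

**Lemma 3.2.** *Every $n\times n$ matrix $M$ has a $k\times k$ submatrix whose smallest singular value is at least $\sigma_k(M)/n^2$.*

**Proof.** Let $MV=U\Sigma$, where $U,V$ contain the first $k$ left and right singular vectors. Choose $k$ rows $\mathcal I$ maximizing $|\det U_{\mathcal I}|$. By Cramer's rule, the entries of $UU_{\mathcal I}^{-1}$ have modulus at most 1, so $\|U_{\mathcal I}^{-1}\|\le n$. Since $M_{\mathcal I}V=U_{\mathcal I}\Sigma$, we get $\sigma_k(M_{\mathcal I})\ge\sigma_k(M)/n$. Repeat the argument for $M_{\mathcal I}^T$. □

**Proof of Theorem 2.1a).** Assume that $\sigma_k(M)>0$. Take the submatrix of Lemma 3.2, and let $X$ be its inverse. Applying (2.1) to this submatrix gives $1\le d^{-2}\|G\|\|H\|\|X\|$. Hence, for $w,z\in\mathcal D$,

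$$|\rho(z)/\rho(w)|^{1/r}\le\|\Phi(w,z)\|\le5d^{-2}\|G\|\,\|H\|\,\|X\|.$$

Maximizing over $w,z$ gives $1/\|X\|\le5d^{-2}\|G\|\|H\|\zeta_k^{1/r}$. Multiply by $n^2$ to obtain (2.3). □

**Example 3.1.** Let $n=2m\ge4$ and $r=2$. Let the $s_i$ be the roots of $(z^m-1)(z^m-4^{-m})$, and let the $t_j$ be the roots of $(z^m+1)(z^m-2^{-m})$. We may take $\gamma=1/(4m)$. For the full index sets, $|\rho(0)|=2^m$ and $|\rho(2)|\le2$. So every matrix of the class satisfies

$$\sigma_n(M)\le n^c\,2^{-n/4}\|M\|.$$

The Zolotarev bound gives only $\mathcal Z_{m-1}\|M\|$. The submatrix of $C$ for the knots on the unit circle is $m/2$ times a unitary matrix, so $\mathcal Z_{m-1}\ge\sigma_m(C)/\|C\|\ge\gamma/4$.

# 4 A Deterministic Lower Bound

**Definition 4.1.** A polynomial $f$ is *$D$-regular* at a point, $D\ge1$, if it does not vanish there and the first and second derivatives of $\log f$ have norms at most $D$ and $D^2$, as linear and bilinear forms.

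This property is invariant under unitary changes of the variables. We apply it to the minors

$$f_{\mathcal{IJ}}(G,H)=\det M(G,H)_{\mathcal{IJ}}.$$

## 4.1 The condition number of the transfer matrix

Fix $z\in\mathcal D$ and omit it from the notation. Write $f=\det M$ and

$$Y=H^TR_BXR_AG.$$

For $r\times r$ matrices $a$ and $b$, define two vector fields on the space of generators:

$$u_b:\ (\dot G,\dot H^T)=(R_AGb,\,-bH^TR_B),\qquad v_a:\ (\dot G,\dot H^T)=(AGa,\,-aH^TB).$$

Both depend linearly on $(G,H)$. We write $\partial_u$ for differentiation along a field $u$.

**Lemma 4.1.** *Wherever $M$ is nonsingular,*

$$\partial_{u_b}\log f=\operatorname{trace}(bY), \tag{4.1}$$

$$\Theta^{-1}a\,\Theta=a+z(aY-Ya)+\partial_{v_a}Y. \tag{4.2}$$

**Proof.** The derivative $\dot M$ is the unique solution of $A\dot M-\dot MB=\dot GH^T+G\dot H^T$. Substitution shows that $\dot M=R_AGbH^TR_B$ along $u_b$ and $\dot M=GaH^T$ along $v_a$. The derivative of $\log f$ is $\operatorname{trace}(X\dot M)$, which gives (4.1).

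Along $v_a$ we have $\dot X=-XGaH^TX$. Therefore

$$\partial_{v_a}Y=-aH^TBR_BXR_AG-(H^TR_BXG)\,a\,(H^TXR_AG)+H^TR_BXR_AAGa.$$

Substitute $BR_B=zR_B-I$ and $R_AA=zR_A-I$, and apply (3.1) and (3.3):

$$\partial_{v_a}Y=-a(zY-\Theta+I)-(I-\Theta^{-1})a(\Theta-I)+(zY-I+\Theta^{-1})a.$$

The terms $a\Theta$ and $\Theta^{-1}a$ cancel. What remains is $z(Ya-aY)-a+\Theta^{-1}a\Theta$. □

**Theorem 4.1.** *Let $f$ be $D$-regular at $(G,H)$, and let $\tau\ge\max(1,\|G\|,\|H\|)$. Then*

$$\kappa(\Theta(z))\le13D^2\tau^2/d\qquad\text{for all }z\in\mathcal D.$$

**Proof.** Let $a$ and $b$ range over the matrices of rank 1 and norm 1. Then

$$\kappa(\Theta)=\max_a\|\Theta^{-1}a\Theta\|,\qquad \|W\|=\max_b|\operatorname{trace}(bW)|\quad\text{for every }W.$$

At $(G,H)$ we have $|u_b|\le\sqrt2\,\tau/d$ and $|v_a|\le\sqrt2\,\tau$. By (4.1), $\|Y\|\le2D\tau/d$.

Now differentiate (4.1) along $v_a$:

$$\operatorname{trace}(b\,\partial_{v_a}Y)=(\log f)''[v_a,u_b]+(\log f)'[u_b(v_a)].$$

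Here $u_b(v_a)$ is the linear map $u_b$ applied to the vector $v_a$, and its norm is at most $|v_a|/d$. Hence $\|\partial_{v_a}Y\|\le4D^2\tau^2/d$. Since $|z|\le2$, equation (4.2) gives

$$\kappa(\Theta)\le1+8D\tau/d+4D^2\tau^2/d\le 13D^2\tau^2/d.\qquad\square$$

## 4.2 Recovery of the inverse

Consider the union of the open discs of radius $d$ around all $n$ knots $s_i$. The indices of the knots in one connected component form a *cluster* $\alpha$. Define clusters $\beta$ of the $t_j$ in the same way.

A cluster has at most $r$ elements. Otherwise some $r+1$ discs would have a connected union, and their centers would have diameter less than $2rd<\gamma$. The boundary of each component consists of circular arcs, lies in $\mathcal D$, and has length at most $2\pi rd=\pi\gamma/2$.

Let $G_\alpha$ and $H_\beta$ be the blocks of rows of the generator indexed by the clusters.

**Theorem 4.2.** *Let the knots be $(\gamma,r)$-separated, and let $|\mathcal I|=|\mathcal J|=k$. Suppose that $f_{\mathcal{IJ}}$ is $D$-regular at $(G,H)$. Suppose also that all blocks $G_\alpha,H_\beta$ have full row rank and singular values at least $1/D$. Then, for $\tau=\max(1,\|G\|,\|H\|)$,*

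$$\sigma_k(M)\ge\sigma_k(M_{\mathcal{IJ}})\ge\frac{d^2}{169\,nD^6\tau^4}\,\zeta_{\mathcal{IJ}}^{1/r}.$$

**Proof.** Restrict the clusters to $\mathcal I$ and $\mathcal J$. Deleting rows preserves the hypothesis on the blocks. For $w,z\in\mathcal D$, Lemma 3.1 and Theorem 4.1 give

$$\|\Phi(w,z)\|\le\kappa(\Theta(w))\,\kappa(\Theta(z))\,|\det\Phi(w,z)|^{1/r}\le\Lambda,$$

where $\Lambda=(13D^2\tau^2/d)^2\,\zeta_{\mathcal{IJ}}^{-1/r}\ge1$.

Let $z$ and $w$ run over the boundaries of the components of $\alpha$ and $\beta$. Then $|w-z|\ge\gamma/2$. By (3.1) and Cauchy's formula, the block $X_{\beta\alpha}$ of $X=M_{\mathcal{IJ}}^{-1}$ satisfies

$$H_\beta^TX_{\beta\alpha}G_\alpha=\frac1{(2\pi\sqrt{-1})^2}\oint\!\!\oint\frac{\Phi(w,z)-I}{w-z}\,dz\,dw.$$

The right side has norm at most $(\gamma/4)^2\cdot4\Lambda/\gamma\le\Lambda$. So $\|X_{\beta\alpha}\|\le D^2\Lambda$. There are at most $n$ block rows and $n$ block columns, and hence $\|X\|\le nD^2\Lambda$. □

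# 5 Random Generators

## 5.1 Proof of the root law

**Lemma 5.1.** *Let $f\not\equiv0$ be a polynomial of total degree at most $\ell$, $\ell\ge1$, in $N\ge2$ independent $(\delta,q)$-spread variables. With probability at least $1-2N^2\ell q$, it is $D$-regular for $D=\sqrt{2N}\,\ell/\delta$.*

**Proof.** Let $g$ be any polynomial of degree at most $\ell$. We claim that

$$|\partial_ig|\le(\ell/\delta)\,|g| \tag{5.1}$$

with probability at least $1-\ell q$. Fix all variables except $x_i$. If $g$ then vanishes identically, (5.1) is trivial. Otherwise, with probability at least $1-\ell q$, the point $x_i$ is farther than $\delta$ from every root $y$. In that case (5.1) follows from $\partial_ig/g=\sum_y1/(x_i-y)$.

Apply (5.1) to $g=f$ and $g=\partial_jf$, for all $i,j$. Every atom of every variable has probability at most $q$, so the Schwartz–Zippel induction gives $\Pr(f=0)\le\ell q$. Outside an event of probability $(N^2+N+1)\ell q\le 2N^2\ell q$, we obtain

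$$|\partial_i\log f|\le\ell/\delta,\qquad|\partial_i\partial_j\log f|\le2(\ell/\delta)^2.$$

These entrywise bounds imply the required norm bounds. □

**Lemma 5.2.** *For $(\gamma,r)$-separated knots, no polynomial $f_{\mathcal{IJ}}$ vanishes identically.*

**Proof.** Order $\mathcal I$ and $\mathcal J$ so that equal knots are consecutive. In both lists, give the $l$-th knot the generator row $\mathbf e_{l\bmod r}^T$. Up to permutations, $M_{\mathcal{IJ}}$ is then a direct sum of square Cauchy matrices. No knot has multiplicity above $r$, so each summand has distinct knots and is nonsingular. □

**Proof of Theorem 2.1b).** For each $k$, take the polynomial $f_{\mathcal{IJ}}$ of a pair attaining $\zeta_k$. For each cluster block $G_\alpha$ or $H_\beta$, take the determinant of its leftmost square submatrix. These are at most $3n$ nonzero polynomials, of degree at most $2n$, in the $2nr$ original entries of the generator.

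By Lemma 5.1, with probability at least $1-48n^4r^2q$ all of them are $D$-regular for $D=4n^2/\delta$. The gradient of $\log\det W$ is $(W^{-1})^T$. So the square submatrices of the cluster blocks have inverses of norm at most $D$. Theorem 4.2 now applies for every $k$. It gives (2.4), because $16\cdot169\cdot4^6<2^{24}$. □

**Proof of Theorem 1.1.** The knots are both $(\gamma,r)$-separated and $(\gamma/r,1)$-separated. The two choices give the same $d$, and so the same $\zeta_k$.

In diagonal coordinates, $C$ has the generator of length 1 filled with ones. For length 1, the polynomial $f_{\mathcal{IJ}}$ is a nonzero constant times $\prod_{\mathcal I}g_i\prod_{\mathcal J}h_j$. It is $\sqrt{2n}$-regular at this generator, and all cluster blocks equal 1. Theorems 2.1a) and 4.2 give

$$(\gamma/n)^c\,\zeta_k\le\sigma_k(C)\le(n/\gamma)^c\,\zeta_k.$$

Part a) follows from (2.3). In part b), the entries are $(\delta q,q)$-spread for $q=\varepsilon/(48n^4r^2)$, and $\tau\le1+n$. Apply (2.4). □

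## 5.2 An explicit bound for Gaussian noise

For distinct knots and complex Gaussian noise, (3.2) alone gives an entrywise bound with a small constant.

**Theorem 5.1.** *Let $A$ and $B$ be diagonal with $2n$ distinct knots. Let the entries of $G,H$ be independent complex Gaussian variables with arbitrary means and variance $\delta^2$. Then*

$$\mathbb E\,|(M^{-1})_{ji}|\le\frac{\pi}{\delta^2}\,|s_i-t_j|^{1-1/r}\,|(C^{-1})_{ji}|^{1/r}.$$

**Proof.** Delete row $i$ and column $j$. Both $M$ and the remaining submatrix are almost surely nonsingular. Let $\Psi=\Phi(s_i,t_j)$ be defined by (3.1) for this submatrix. It is independent of $\mathbf g_i$ and $\mathbf h_j$. The Schur complement formula reads

$$\frac1{(M^{-1})_{ji}}=\frac{\mathbf g_i^T\Psi\,\mathbf h_j}{s_i-t_j}.$$

By the algebraic identity (3.2), $\det\Psi$ depends only on the knots. The case $M=C$, $r=1$ shows that $\det\Psi=(s_i-t_j)/(C^{-1})_{ji}$.

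A complex Gaussian variable $x$ with any mean and variance $\nu^2$ satisfies $\mathbb E|x|^{-1}\le\sqrt\pi/\nu$. Averaging over $\mathbf g_i$ therefore bounds the mean of $|\mathbf g_i^T\Psi\mathbf h_j|^{-1}$ by $\sqrt\pi/(\delta\|\Psi\mathbf h_j\|)$. For a leading right singular vector $\mathbf v$ of $\Psi$,

$$\|\Psi\mathbf h_j\|\ge\|\Psi\|\,|\mathbf v^*\mathbf h_j|\ge|\det\Psi|^{1/r}|\mathbf v^*\mathbf h_j|.$$

Average over $\mathbf h_j$ to complete the proof. □

Equality holds for $r=1$ and zero means.

# 6 Specific Classes of Structured Matrices

## 6.1 The four basic classes

Combining (2.1), (2.3), and (2.4) gives the following comparison.

**Corollary 6.1.** *Under the assumptions and on the event of Theorem 2.1b), every nonzero matrix $M'$ of displacement rank at most $r$ satisfies*

$$\frac{\sigma_k(M)}{\|M\|}\ge\Big(\frac{\gamma\delta}{n\tau}\Big)^c\,\frac{\sigma_k(M')}{\|M'\|},\qquad k=1,\dots,n.$$

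Table 6.1: **Singular values under the assumptions of Theorem 1.1b), up to polynomial factors**

| class | $A$ | $B$ | $\sigma_k(M)$ |
|---|---|---|---|
| Toeplitz-like | $Z_1$ | $Z_{-1}$ | $1$ |
| Hankel-like | $Z_1$ | $Z_{-1}^T$ | $1$ |
| Vandermonde-like | $\operatorname{diag}(s_i)$ | $Z_e$, $\lvert e\rvert=1$ | $\sigma_k(V)^{1/r}$ |
| Cauchy-like | $\operatorname{diag}(s_i)$ | $\operatorname{diag}(t_j)$ | $\sigma_k(C)^{1/r}$ |

In the first two rows, the knots are the $2n$-th roots of unity, and we may take $\gamma=1/n$. Apply Corollary 6.1 with $M'$ equal to the identity or the reflection matrix.

In the third row, $V=(s_i^{j-1})_{i,j=1}^n$. Partial fractions show that, for $|e|=1$,

$$|z^m-e|\ge\min\{|z-t|:\ t^m=e\}. \tag{6.1}$$

The generator of $V$ is $((s_i^n-e)_i,\ \mathbf e_{n-1})$. So in diagonal coordinates, $V$ is $C$ with its rows scaled by numbers of modulus between $\gamma$ and 2, and its columns by numbers of modulus $n^{-1/2}$.

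**Remark 6.1.** *Normality cannot simply be dropped.* By Remark 2.1 and Corollary 6.1, for normal operators with separated spectra, one well conditioned member makes all randomly perturbed members well conditioned. Now take $A=Z_0$, $B=Z_1$, and $r=1$. The class contains $I$. Its members are $-g(Z_0)W$, where $g$ is the polynomial with coefficient vector $G$ and $W$ is the circulant with last row $H^T$.

Suppose that $g$ is within $1/4$ of $1-2z$ in the 1-norm of the coefficients. By Rouché's theorem, it has a root $z$ with $|z|<3/4$. All entries of $(1,z,\dots,z^{n-1})\,g(Z_0)$ then have modulus at most $4(3/4)^n$. So an exponentially small singular value survives every small perturbation.

## 6.2 Block Toeplitz matrices

Here the noise acts on the matrix entries themselves.

**Theorem 6.1.** *Let $T=(T_{i-j})_{i,j=0}^{m-1}$ have $p\times p$ blocks, with $m\ge2$ and $n=mp$. Let the entries of $T_{1-m},\dots,T_{m-1}$ be independent and $(\delta,q)$-spread. With probability at least $1-8n^3p^2q$,*

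$$\|T^{-1}\|\le\big(n\max(1,\|T\|)/\delta\big)^c.$$

**Proof.** Take $A=Z_1\otimes I_p$, $B=Z_{-1}\otimes I_p$, $r=2p$, and $\gamma=1/m$. The knots are $(\gamma,r)$-separated, and the clusters correspond to the eigenspaces. We have $A-B=E_0E_1^T$ for $E_0=2\mathbf e_0\otimes I_p$ and $E_1=\mathbf e_{m-1}\otimes I_p$. Thus the class contains $I$, and (2.3) gives $\zeta_n^{1/r}\ge n^{-c}$.

Let $P_1,P_2$ be block circulant and $Q_1,Q_2$ block skew-circulant. They commute with $A$ and $B$, respectively. Hence $M=P_1Q_1+P_2Q_2$ has the generator

$$G=(P_1E_0,\ P_2E_0),\qquad H=(Q_1^TE_1,\ Q_2^TE_1).$$

This is a linear bijection between quadruples $(P_1,Q_1,P_2,Q_2)$ and generators of length $2p$. It distorts Frobenius norms by a factor of at most $\sqrt m$.

Write $T=P+Q$ with $P$ block circulant and $Q$ block skew-circulant. Their defining blocks are $T_0/2$ and $(T_i\pm T_{i-m})/2$, $0<i<m$. So $\|P\|,\|Q\|\le n\|T\|$. The matrix $T$ corresponds to the quadruple $(P,I,I,Q)$. Near this quadruple,

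$$\det M=\det P_2\cdot\det T'\cdot\det Q_1,\qquad T'=P_2^{-1}P_1+Q_2Q_1^{-1}, \tag{6.2}$$

and $T'$ is block Toeplitz.

The determinant of a block Toeplitz matrix is a nonzero polynomial of degree $n$ in at most $2np$ parameters. By Lemma 5.1, with the stated probability it is $(2n^2/\delta)$-regular at $T$.

At $(P,I,I,Q)$, the first two derivatives of $T'$ have norm $O(1+\|P\|+\|Q\|)$. Those of $\log\det P_2$ and $\log\det Q_1$ have norm at most $\sqrt n$. By (6.2) and the chain rule, $\det M(G,H)$ is $D$-regular there for $D=(n\max(1,\|T\|)/\delta)^c$.

Finally, $G$ contains the columns of $E_0$, and $H$ contains those of $E_1$. So in Fourier coordinates each cluster block contains a scalar multiple of $I_p$ of modulus at least $m^{-1/2}$. Apply Theorem 4.2. □

Reversing the block rows gives the same result for block Hankel matrices.

## 6.3 Block Krylov matrices

Let $n=mr$, $m\ge2$, and

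$$K=(G,\ AG,\ \dots,\ A^{m-1}G).$$

We assume $\|A\|\le1-1/(2m)$. Scaling a matrix of norm 1 to this size changes the singular values of $K$ by a factor of at most 2.

**Theorem 6.2.** *Let $A$ be normal with $\|A\|\le1-1/(2m)$. Let any $r+1$ of its eigenvalues have diameter at least $\gamma$, where $0<\gamma\le1/(2m)$. Define $\zeta_n$ by (2.2) for $\rho(z)=(z^m-1)^r/\chi_A(z)$. Let $G$ have independent $(\delta,q)$-spread entries, and write $\tau=\max(1,\|G\|)$. With probability at least $1-48n^4r^2q$,*

$$\Big(\frac{\gamma\delta}{n\tau}\Big)^c\zeta_n^{1/r}\le\sigma_n(K)\le\Big(\frac{n\tau}{\gamma}\Big)^c\zeta_n^{1/r}.$$

*In particular, on this event $\sigma_n(K)\ge(\gamma\delta/(n\tau))^c\,(\gamma/12)^m$.*

**Proof.** Take $B=Z_1\otimes I_r$ and $E=\mathbf e_{m-1}\otimes I_r$. The knots are $(\gamma,r)$-separated, and

$$AK-KB=(A^m-I)GE^T.$$

Thus $K=(A^m-I)M(G,E)$, where the first factor has singular values between $1/3$ and 2. The upper bound follows from (2.3).

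Let $W(H)$ be the block circulant with last block row $H^T$. Then $M(G,H)=M(G,E)W(H)$ and $W(E)=I$. By Lemma 5.2, $\det M(G,E)$ is a nonzero polynomial in $G$. Apply Lemma 5.1 to it and to the cluster minors of $G$, as in Section 5.1. The factor $\det W(H)$ is $n$-regular at $H=E$, and the cluster blocks of $E$ are $m^{-1/2}$ times unitary matrices. Theorem 4.2 gives the lower bound.

An open disc of radius $\gamma/2$ contains at most $r$ eigenvalues of $A$. With (6.1), this shows that on $\mathcal D$

$$d^r(\gamma/2)^{n-r}\le|\chi_A(z)|\le3^n,\qquad d\le|z^m-1|\le2^{m+1}.$$

Hence $\zeta_n^{1/r}\ge d^2(\gamma/12)^m$. □

# 7 Distance to Singularity and Homotopic Trajectories

In this section $A$ and $B$ satisfy the assumptions of Theorem 2.1, and generators are complex. We write $x=(G,H)$ and $\tau=\max(1,\|G\|,\|H\|)$.

Let $\xi$ have independent entries, uniform in the disc of radius $\delta\le1$. They are $(\delta\sqrt q,q)$-spread for all $0<q\le1$. Taking $q=\varepsilon/(48n^4r^2)$ in (2.4) gives

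$$\Pr\Big(\|M(x+\xi)^{-1}\|>\Lambda\varepsilon^{-3}\Big)\le\varepsilon,\qquad\Lambda=\Big(\frac{n\tau}{\gamma\delta}\Big)^c\zeta_n^{-1/r},$$

for all $0<\varepsilon<1$. Integrating this tail, we obtain

$$\mathbb E\,\|M(x+\xi)^{-1}\|^{1/6}\le2\Lambda^{1/6}. \tag{7.1}$$

We also use the standard fact that every positive power of the norm of a holomorphic matrix function is subharmonic.

**Theorem 7.1.** *Suppose that every complex generator within distance $\delta\le1$ of $x$ defines a nonsingular matrix. Then*

$$\sigma_n(M(x))\ge\big(\gamma\delta/(n\tau)\big)^c\,\zeta_n^{1/r}.$$

**Proof.** Take discs of radius $\delta/(2n)$, so that $|\xi|<\delta$. The inverse is holomorphic on their product. The mean value inequality in each variable gives $\|M(x)^{-1}\|^{1/6}\le\mathbb E\|M(x+\xi)^{-1}\|^{1/6}$. Apply (7.1). □

The next theorem answers question b) of the introduction.

**Theorem 7.2.** *Let $x_i=(G_i,H_i)$ satisfy $\|G_i\|,\|H_i\|\le1$ and $\|M(x_i)^{-1}\|\le\nu$ for $i=0,1$, where $\nu\ge1$. Then $x_0$ and $x_1$ are joined by a path of complex generators of length $r$, with arc length at most $7\sqrt r$, along which*

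$$\|M(x)^{-1}\|\le(n\nu/\gamma)^c.$$

**Proof.** Write $\eta=\gamma/(6n\nu)$. By (2.1), every generator within distance $\eta$ of an endpoint defines a matrix with inverse of norm at most $2\nu$. Take $\xi$ with disc radius $\eta/(4n)$, so that $|\xi|\le\eta/2$. Define

$$x(t)=(1-t)x_0+tx_1+\xi,\qquad t\in\mathbb C,\quad|t|\le2.$$

Applying (2.3) to $x_0$ gives $\zeta_n^{-1/r}\le(n\nu/\gamma)^c$. By (7.1) and Fubini's theorem, we can fix $\xi$ so that

$$\int_{|t|\le2}\|M(x(t))^{-1}\|^{1/6}\,d\,\mathrm{area}(t)\le(n\nu/\gamma)^c. \tag{7.2}$$

We have $|x_1-x_0|\le3\sqrt r$. So the polynomial $\det M(x(t))$, of degree at most $2n$, has no zero within $\eta'=\eta/(6n)$ of 0 or 1.

Surround its zeros by discs of radius $\eta''=\eta'/(8n)$. Their diameters sum to at most $\eta'/2$, so no component of their union surrounds 0 or 1. Follow the segment $[0,1]$, passing around the outer boundary of each component met. This path has length at most $1+4\pi n\eta''\le2$.

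Each point of the path is the center of an open disc of radius $\eta''$ that lies in $|t|\le2$ and contains no zero. The mean value inequality and (7.2) bound the inverse at that point. Complete the path by the segments from $x_0$ to $x(0)$ and from $x(1)$ to $x_1$. □

**Remark 7.1.** Steps of inverse polynomial size along this path meet the convergence condition in [PKRC02, Theorem 4.4]. So Newton's iteration with maximal compression can follow it without symmetrization. Theorem 7.2 is an existence result, and it does not lower the known flop counts for inversion.

# 8 Eigenvalues of Perturbed Block Toeplitz Matrices

**Theorem 8.1.** *Let $\bar T$ be an $n\times n$ block Toeplitz matrix with $m\ge2$ block rows and $\|\bar T\|\le1$. Let $\Gamma$ be block Toeplitz of the same shape, with independent standard complex Gaussian parameters. Write $T=\bar T+\delta\Gamma$, $0<\delta\le1$. With probability at least $1-1/n$, the eigenvalues of $T$ are at mutual distances at least $\delta/(12n^3)$, and $T$ has an eigenvector matrix with condition number at most $(n/\delta)^c$.*

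**Proof.** *Gaps.* In distribution, $\Gamma=(\Gamma'+\Gamma'')/\sqrt2$, where $\Gamma'$ is block circulant, $\Gamma''$ is block skew-circulant, and all their parameters are independent standard Gaussians. Pass to the Fourier basis, and condition on everything except the diagonal of $\Gamma'$. The diagonal entries $x_1,\dots,x_n$ of $T$ are then independent Gaussians of variance $m\delta^2/2\ge\delta^2$.

The discriminant of $\chi_T$ is a nonzero polynomial in these entries, since widely spaced diagonal entries give a simple spectrum. Each coefficient of $\chi_T$ is affine in $x_j$, so the discriminant has degree at most $2n-2$ in $x_j$. Let $\eta=\delta/(3n^2)$. Except with probability $2n^2\eta^2/\delta^2\le1/(4n)$, the spectrum stays simple when any one $x_j$ varies by less than $\eta$.

On such a disc the eigenvalues are holomorphic functions of $x_j$. If $z$ is an eigenvalue for two different values of $x_j$, then it is an eigenvalue for all values, because $\chi_T(z)$ is affine in $x_j$. Hence every nonconstant branch is injective and omits the values of the other branches.

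The derivative of an eigenvalue $\lambda$ with respect to $x_j$ is the $j$-th diagonal entry of its spectral projector $P_\lambda$. These entries sum to 1, so one has modulus at least $1/n$. By Koebe's quarter theorem, the image of the corresponding branch contains the disc of radius $\eta/(4n)$ around $\lambda$. This proves the bound on the gaps.

*Eigenvectors.* We have $\mathbb E\|\Gamma\|_F^2=n^2$, and the parameters of $T-zI$ are $(\delta\sqrt q,q)$-spread. Let $R=2+2n^{3/2}$. Theorem 6.1 and Markov's inequality give an absolute constant $c_1$ such that

$$\Pr\Big(\|(zI-T)^{-1}\|>(n/(\delta\varepsilon))^{c_1}\Big)\le\varepsilon,\qquad|z|\le R,\quad0<\varepsilon<1.$$

So $\mathbb E\|(zI-T)^{-1}\|^\theta\le2(n/\delta)^{1/2}$ for $\theta=1/(2c_1)$. Except with probability $1/(2n)$, we therefore have both $\|T\|\le R-1$ and

$$\int_{|z|\le R}\|(zI-T)^{-1}\|^\theta\,d\,\mathrm{area}(z)\le(n/\delta)^c.$$

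The function $(z-\lambda)(zI-T)^{-1}$ is holomorphic in the disc of radius $\eta/(4n)$ around $\lambda$, and it equals $P_\lambda$ at the center. The mean value inequality gives $\|P_\lambda\|\le(n/\delta)^c$. An eigenvector matrix with unit columns has condition number at most $n\max_\lambda\|P_\lambda\|$. □

# 9 Conclusion

For normal operator matrices with separated knots, the knots and the displacement rank determine the largest possible singular values up to polynomial factors. A small random change of the generator reaches all of them at once. Three problems remain open here:

- The exponents in (2.3) and (2.4) are not optimized.
- The noise must have inverse polynomially small atoms, so random signs are not covered.
- Remark 6.1 shows that an extension to nonnormal operator matrices needs a further hypothesis.
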